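# The Landscape of Adaptive Capped Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Mao and Zhou (2021) argued that a growing cap $\tau$ makes capped least squares nearly convex, so that randomly initialized gradient descent should find its global minimizer. We determine when this happens. We assume a $d$-dimensional Gaussian design, $n\ge d^3$, independent errors whose density $f$ is regular at $\pm\tau$, and a monotone population loss. The answer is governed by
$$\lambda=d\tau\{f(\tau)+f(-\tau)\}/\mathbb P(|\epsilon|\le\tau),$$
in which the sample size does not appear.

Suppose $\lambda/d$ vanishes faster than every power of $1/\log n$. The number of local minima within distance $O(\tau)$ of the truth is then asymptotically $2^{\mathrm{Poisson}(\lambda)}$ for bounded $\lambda$, and $2^{(1+o(1))\lambda}$ for diverging $\lambda$. Fixed-step gradient descent, started at distance of order $\tau$, finds the global minimizer with probability $e^{-\lambda/2}+o(1)$. An exchange algorithm with the same start finds it exactly in polynomial time whenever $\lambda^2/d$ also vanishes at that rate. For a fixed cap, normal errors and $n$ polynomial in $d$, there are $\exp(d^{1+o(1)})$ local minima even when the data contain no outliers.

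**Keywords:** Capped least squares, global optimization, gradient descent, leave-one-out, local minima, Poisson limit.

## 1 Introduction

Consider $n$ observations from the linear model
$$y_i=x_i^{\rm T}\beta^*+\epsilon_i,\qquad i=1,\dots,n,$$
with $x_i\in\mathbb R^d$. The capped least squares estimator is
$$\widehat\beta\in\operatorname*{argmin}_\beta\mathcal L_n(\beta),\qquad \mathcal L_n(\beta)=\frac1{2n}\sum_{i=1}^n\min\{(y_i-x_i^{\rm T}\beta)^2,\tau^2\}.$$
The loss goes back to Huber (1964). Sun, Mao and Zhou (2021) let $\tau$ grow with $n$ in order to combine a high breakdown point with full efficiency. Their estimator is the global minimizer of a nonconvex function. They suggested that a growing cap also lets gradient descent reach it from a random start, and supported this by population calculations and simulations.

Existing theory does not decide the matter. Trimmed estimators are hard to compute in the worst case (Bernholt, 2006), and exact methods have guarantees that are exponential in the dimension (Liu and Jiang, 2019; Meng, Gómez and Mazumder, 2026). For smooth bounded losses, Mei, Bai and Montanari (2018) proved that the empirical loss has a single local minimum in a ball once $n\gtrsim d\log d$. Loh (2017) treats the sparse case, and Montanari and Saeed (2026) study proportional asymptotics. The capped loss has a discontinuous score and lies outside these results. Johansen and Nielsen (2013) obtained expansions for its fixed-point iteration in fixed dimension, but first-order expansions cannot distinguish nearby local minima.

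This leaves the following question. *How many local minima does capped least squares have, and how fast must the cap grow for gradient descent to find the best one?*

We answer the first part for Gaussian designs, and locate the transition in the second together with its limiting probability. The picture differs from the smooth case. Increasing $n$ moves the local minima closer together but does not remove them. What removes them is a cap that is large relative to the dimension. For standard normal errors and $d^3\le n\le d^{O(1)}$, the following hold with probability tending to one.

| Cap | Local minima near $\beta^*$ | Gradient descent | Upper bound on exact computing time |
|---|---|---|---|
| $\tau^2=A\log d$, $A>2$ | $1$ | succeeds | polynomial |
| $\tau^2=A\log d$, $1<A<2$ | $\exp(d^{1-A/2+o(1)})$ | fails | polynomial |
| $\tau^2=A\log d$, $0<A<1$ | $\exp(d^{1-A/2+o(1)})$ | fails | $\exp(d^{1-A+o(1)})$ |
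| $\tau$ fixed | $\exp(d^{1+o(1)})$ | not determined | not determined |

Several ingredients have precedents. Reeds (1985) found a Poisson law for the spurious maxima of the Cauchy likelihood, which arise far from the truth. Exchange algorithms for trimmed regression appear in Hawkins (1994). Their fixed points are known to be more restrictive than those of simple refitting (Hawkins and Olive, 1999), as are those of Hartigan's clustering method (Telgarsky and Vattani, 2010). Our proofs use shrinking bands of undecided observations, reminiscent of Portnoy and Koenker (1997), and leave-one-out trajectories, as in Chen, Chi, Fan and Ma (2019).

Section 2 explains the mechanism. Section 3 counts the local minima, Section 4 analyzes the algorithms, and Section 5 discusses what remains open. Proofs are in the appendix.

**Notation.** Limits are taken as $n\to\infty$, and $d,\tau,f$ may depend on $n$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\triangle$ is the symmetric difference. Put $L=\log n$. We write $a\lesssim b$ if $a\le Cb$, and $a\preccurlyeq b$ if $a\le L^Kb$, for constants $C,K$. A sequence $a_n$ is *negligible* if $a_nL^K\to0$ for every $K$. "With high probability" means with probability tending to one.

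## 2 Methodology

Let $r_i(\beta)=y_i-x_i^{\rm T}\beta$, and call $S(\beta)=\{i:|r_i(\beta)|\le\tau\}$ the active set. For a set $S$ of observations, let $\beta_S$ be its least squares fit and $\mathrm{RSS}(S)$ its residual sum of squares. Then
$$2n\min_\beta\mathcal L_n(\beta)=\min_SF(S),\qquad F(S)=\mathrm{RSS}(S)+\tau^2(n-|S|).$$
Barring ties and rank deficiency, the local minimizers of $\mathcal L_n$ are the fits $\beta_S$ with $S(\beta_S)=S$.

**Definition 1 (Landscape Parameters).** Put
$$p=\mathbb P(|\epsilon|\le\tau),\qquad \alpha=\tau\{f(\tau)+f(-\tau)\},\qquad \lambda=d\alpha/p,\qquad \nu=\lambda^2/d.$$

To see where $\lambda$ comes from, note that including an observation shrinks its own residual by a factor of about $1+h$, where $h=d/(np)$. Suppose its out-of-sample absolute residual lies between $\tau$ and $\tau(1+h)$. It is then outside the cap when excluded and inside the cap when included, so both decisions are self-consistent. The interval shrinks as $n$ grows, but it always holds about $n\alpha h=\lambda$ observations.

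The global minimizer keeps those in the lower half of the interval. Gradient descent keeps those that it happens to approach from the inside. The main work is to control the interactions among these decisions, at a scale much finer than the estimation error.

## 3 Asymptotic Properties

**Assumption 1 (Gaussian Design).** The $x_i$ are i.i.d. $\mathcal N(0,I_d)$ and $n\ge d^3$. The errors are i.i.d. with density $f$ and are independent of the design.

**Assumption 2 (Regularity at the Cap).** For some constant $K$ and all $|u|\le L^{-K}$,
$$|f(\pm\tau(1+u))-f(\pm\tau)|\le L^K|u|f(\pm\tau).$$

**Assumption 3 (Population Monotonicity).** Let $\Lambda(r)=\frac12\mathbb E\min\{(\epsilon/\tau+rZ)^2,1\}$, where $Z$ is an independent standard normal variable. For every fixed $R$ there is $c>0$ such that $\Lambda'(r)\ge cr$ on $(0,R]$ for all large $n$.

Assumption 3 rules out spurious minima of the population loss. Assumptions 2 and 3 hold for Student errors with $\tau\gtrsim1$, and for standard normal errors with $1\lesssim\tau\le L$. Larger caps are also covered for normal errors, since truncation at $\tau/2$ then changes the sample with probability $o(1)$.

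Symmetry is not required. One may also mix in any fixed proportion, below one, of continuously distributed response outliers whose sizes are uniformly of larger order than $\tau$. This leaves $\lambda$ unchanged.

**Theorem 1 (Number of Local Minima).** *Suppose Assumptions 1–3 hold. Fix $R>0$, and let $N$ count the local minimizers of $\mathcal L_n$ with $\|\beta-\beta^*\|\le R\tau$. With high probability they include $\widehat\beta$, and any two are at distance $\preccurlyeq\tau d/n$.*

*(a) If $\alpha$ is negligible and $\lambda\to\lambda_0\in[0,\infty)$, then $\log_2N$ converges in distribution to $\mathrm{Poisson}(\lambda_0)$.*

*(b) If $\alpha$ is negligible and $\lambda\to\infty$, then $(\log_2N)/\lambda\to1$ in probability.*

*(c) If $1/d$ is negligible and $\alpha\ge L^{-K}$ for a constant $K$, then $d\preccurlyeq\log N\le d\log(2n+1)$ with high probability.*

*In particular, when $1/d$ is negligible, $\mathbb P(N=1)\to1$ if and only if $\lambda\to0$.*

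Part (c) covers every fixed cap under normal errors. It also bears on least trimmed squares. A local minimizer with $k$ active observations is a fixed point of the concentration step of Rousseeuw and Van Driessen (2006) at coverage $k$. Hence some coverage has at least $N/n$ such fixed points.

## 4 Algorithm

Both algorithms start from a point $\beta^0$ that is independent of the data and satisfies
$$\tau/R\le\|\beta^0-\beta^*\|\le R\tau\tag{1}$$
for a constant $R$. Suppose $\|\beta^*\|\lesssim\tau$. A uniform draw from the ball of radius $\tau$, as used by Sun, Mao and Zhou, then satisfies (1) with probability arbitrarily close to one for large $R$.

Gradient descent iterates
$$\beta^{t+1}=\beta^t+\frac\eta n\sum_{i\in S(\beta^t)}x_ir_i(\beta^t).$$

**Theorem 2 (Gradient Descent).** *Suppose Assumptions 1–3 and (1) hold, $\alpha$ is negligible, and $\eta\in(0,1/2]$ is fixed. If $\lambda\to\lambda_0\in[0,\infty]$, then*
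$$\mathbb P\Big(\lim_{t\to\infty}\beta^t=\widehat\beta\Big)\to e^{-\lambda_0/2}.$$
*If $\lambda/\log n\to\infty$, then with high probability polynomially many such starts all fail. When $\lambda_0=0$, the conclusion also holds for any line search that lowers the loss at least as much as the fixed step.*

For standard normal errors, $d^3\le n\le d^{O(1)}$ and $\tau^2=2\log d+\log\log d+s$, the success probability tends to $\exp(-e^{-s/2}/\sqrt\pi)$.

The anti-concentration and growth conditions in the normality theorem of Sun, Mao and Zhou give $\alpha\lesssim n^{-1/2}$, and hence $\lambda\to0$. Their computational claim therefore holds under those conditions together with ours.

Gradient descent fails well before the problem becomes difficult. The *exchange algorithm* starts from $S(\beta^0)$ and repeatedly adds or removes one observation, as long as some such move lowers $F$ by more than $\tau^2/n^2$. It stops after at most $n^3$ moves.

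**Theorem 3 (Exact Computation).** *Suppose Assumptions 1–3 and (1) hold and $\alpha$ is negligible. With high probability, the output $S$ of the exchange algorithm satisfies $|S\triangle S(\widehat\beta)|\preccurlyeq1+\nu$. Exhaustive search around $S$ therefore finds $\widehat\beta$ in $\exp\{L^{O(1)}(1+\nu)\}$ arithmetic operations. If $\nu$ is negligible, then $\beta_S=\widehat\beta$ with high probability.*

## 5 Discussion

The relevant measure of nonconvexity is the number $\lambda$ of observations that can carry themselves across the cap. The resulting local minima are very close to each other. They matter for exact computation and for the list of flagged observations, and much less for the accuracy of the fit.

We have not treated leverage outliers, non-Gaussian designs, or gradient descent with a fixed cap. We also do not prove hardness for large $\nu$. A heuristic expansion of $F$ in that range gives a Sherrington–Kirkpatrick model in a random field with about $\nu$ effective spins, which suggests that Theorem 3 is close to optimal.

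# Appendix

By translation and scaling, take $\beta^*=0$ and $\tau=1$. Recall that $h=d/(np)$ and $\lambda=n\alpha h$. Put
$$\psi(r)=r1(|r|\le1),\qquad U(\beta)=\frac1n\sum_ix_i\psi(r_i(\beta)),\qquad G_S=\sum_{i\in S}x_ix_i^{\rm T},$$
and let $\sigma_i=\operatorname{sign}\epsilon_i$ and $\tilde x_i=\sigma_ix_i$. The matrix $X_D$ has rows $x_i^{\rm T}$, $i\in D$. We often use $\sqrt{d/n}\le n^{-1/3}$ and $d/\sqrt n\le n^{-1/6}$. A probability is *tiny* if it is $O(n^{-K})$ for every $K$.

## S.1 Inequalities for Empirical Processes

Gaussian integration by parts gives $\mathbb EU(\beta)=-\Psi(\|\beta\|)\beta$, where
$$\Psi(r)=\Lambda'(r)/r=\mathbb E\chi(rZ)\le1,\qquad \chi(t)=\mathbb P(|\epsilon+t|\le1)-f(1-t)-f(-1-t).$$
Also $r\Psi'(r)=\mathbb E(Z^2-1)\chi(rZ)$. Assumption 2 gives $\chi(t)=p-\alpha+o(1)$ for $|t|\le n^{-1/30}$. When $r\le n^{-1/20}$, larger $|t|$ contribute $o(1)$ to both expectations. Hence, on the ball of radius $n^{-1/20}$,
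$$\mathbb EU(\beta)-\mathbb EU(\beta')=-(p-\alpha)(\beta-\beta')+o(\|\beta-\beta'\|),\tag{S.1}$$
and $p-\alpha\gtrsim1$ by Assumption 3. That assumption and the bounds $(1-1/r)/2\le\Lambda(r)\le1/2$ also give, for each fixed $R\ge0$ and some $c>0$,
$$\Lambda(R)+c\le\inf_{r\ge R+1}\Lambda(r).\tag{S.2}$$

**Lemma S.1.** *The following hold with probability $1-O(n^{-10})$.*

*(a) For all sets $D$ and $S$,*
$$\|X_DX_D^{\rm T}-dI\|\lesssim\sqrt{d|D|L}+|D|L,\qquad \|G_S-npI\|\preccurlyeq\sqrt{nd}+|S\triangle S(0)|.$$

*(b) Uniformly in $\beta$, both $|\mathcal L_n(\beta)-\Lambda(\|\beta\|)|$ and $\|U(\beta)-\mathbb EU(\beta)\|$ are $\preccurlyeq\sqrt{d/n}$.*

*(c) Uniformly in $\|\beta\|,\|\beta'\|\le n^{-1/20}$,*
$$\|\beta-\beta'\|\preccurlyeq\|U(\beta)-U(\beta')\|+h,\qquad |S(\beta)\triangle S(\beta')|\preccurlyeq n\|\beta-\beta'\|+d.$$

*Proof.* For $|D|=k$, with probability at least $1-2e^{-t^2/2}$ we have $|\|X_D^{\rm T}v\|-\sqrt d|\le\sqrt k+t$ for all unit $v$ (Davidson and Szarek, 2001). A union bound gives the first claim in (a). The second holds for $S(0)$, which is independent of the design, and extends to all $S$ by the first.

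Next consider a class of functions bounded by one, whose subgraphs are described by boundedly many polynomial inequalities of bounded degree in $O(d)$ parameters. Its VC dimension is $O(d)$ (Goldberg and Jerrum, 1995). The standard local bound states that, with probability $1-O(n^{-10})$, every $g$ in the class satisfies
$$|(\mathbb P_n-\mathbb P)g|\preccurlyeq\sqrt{h\,\mathbb Pg^2}+h.\tag{S.3}$$
It follows from Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014) and Bousquet's (2002) inequality, applied on dyadic ranges of $\mathbb Pg^2$.

The right side of (S.3) also bounds $\|(\mathbb P_n-\mathbb P)xg\|$. To see this, apply (S.3) to $L^{-1}(v^{\rm T}x)1(|v^{\rm T}x|\le L)g$ with unit $v$. The remaining set $D=\{i:|v^{\rm T}x_i|>L\}$ satisfies $L^2|D|\le\|X_D\|^2\lesssim d+|D|L$. Hence $\sum_D|v^{\rm T}x_i|\lesssim d$.

This proves (b). In (c), a fresh observation changes status between $\beta$ and $\beta'$ with probability $\preccurlyeq\|\beta-\beta'\|+n^{-2}$. The same bound holds for the second moment of the difference of its two scores $\psi$. Now combine (S.3) with (S.1). ∎

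## S.2 Proofs for Localization

Call $S$ *nearly stationary* if it has a least squares fit $\beta_S$ in a fixed ball, and every $i\in S\triangle S(\beta_S)$ satisfies $||r_i(\beta_S)|-1|\preccurlyeq h$.

A local minimizer of $\mathcal L_n$ also minimizes the quadratic majorant associated with its active set. If it lies in the ball, that set is therefore nearly stationary. Almost surely no full-rank fit has a residual equal to $\pm1$.

Define the *corrected margins*
$$c_i(S)=|r_i(\beta_S)|-1-h/2+h1(i\in S).$$
A set of full rank gives a local minimizer with active set $S$ exactly when
$$c_i(S)<h/2\ \text{ for }i\in S,\qquad c_i(S)>-h/2\ \text{ for }i\notin S.\tag{S.4}$$
For $\zeta\in[-1,1]^n$, perturb the individual caps by setting
$$F_\zeta(S)=\mathrm{RSS}(S)+\sum_{i\notin S}(1+h\zeta_i).$$

**Lemma S.2.** *The following hold with probability $1-O(n^{-10})$.*

*(a) Nearly stationary sets $S,S'$ satisfy*
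$$\|\beta_S\|\preccurlyeq\sqrt{d/n},\quad \|G_S-npI\|\preccurlyeq\sqrt{nd},\quad \|\beta_S-\beta_{S'}\|\preccurlyeq h,\quad |S\triangle S'|\preccurlyeq d.$$

*(b) Suppose $S$ is nearly stationary and no single move lowers $F_\zeta$ by more than $n^{-2}$. Then*
$$c_i(S)\le\frac{h\zeta_i}2+\frac{CLh}{\sqrt d}\ \text{ for }i\in S,\qquad c_i(S)\ge\frac{h\zeta_i}2-\frac{CLh}{\sqrt d}\ \text{ for }i\notin S.$$

*(c) Every global minimizer of $F_\zeta$ is nearly stationary. If $1/d$ is negligible and $\|\zeta\|_\infty$ is bounded away from one, it satisfies (S.4).*

*Proof.* (a) A band of width $\preccurlyeq h$ around the cap has probability $\preccurlyeq h$ when $\|\beta\|\le n^{-1/20}$. For larger $\beta$ its probability is $\preccurlyeq hn^{1/20}$, because $x^{\rm T}\beta$ is normal. By (S.3) and Lemma S.1(a), $\|U(\beta_S)\|\preccurlyeq hn^{1/20}$. Lemma S.1(b) and Assumption 3 give $\|\beta_S\|\preccurlyeq\sqrt{d/n}$, and then $\|U(\beta_S)\|\preccurlyeq h$. The other claims follow from Lemma S.1(a) and (c).

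(b) Let $q_i=x_i^{\rm T}G_{S\setminus\{i\}}^{-1}x_i$. Adding $i\notin S$ raises the residual sum of squares by $r_i(\beta_S)^2/(1+q_i)$. Removing $i\in S$ lowers it by $(1+q_i)r_i(\beta_S)^2$. Compare these with $1+h\zeta_i$, take square roots, and use $q_i=h+O(Lh/\sqrt d)$.

(c) The fit minimizes $\sum_i\min\{r_i(\beta)^2,1+h\zeta_i\}$. It lies in the unit ball by (S.2) and Lemma S.1(b), so the set is nearly stationary. Now apply (b). ∎

Uniform bounds cannot resolve fewer than $d$ observations. The next lemma reaches finer scales by constructing a reference fit whose closest observations remain conditionally independent.

**Lemma S.3 (Reference Fit).** *Suppose $\alpha$ is negligible. There is a constant $K\ge2$ with the following property. Let $w$ be deterministic and satisfy*
$$L^Kh(\alpha+d^{-1/2})\le w\preccurlyeq h.$$
*Then there are disjoint random sets $S^\circ$ and $I$ such that, writing $b=\beta_{S^\circ}$ and $c_i=c_i(S^\circ)$, the following hold with high probability.*

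*(a) We have $\|b\|+\max_i|x_i^{\rm T}b|\preccurlyeq\sqrt{d/n}$. For $i\in I$, $|c_i|\le2w$. For $i\notin I$, $|c_i|\ge w/2$, and $c_i<0$ exactly when $i\in S^\circ$. In particular, $S^\circ$ is nearly stationary.*

*(b) For all $w\le t\le n^{-1/20}$, $\#\{i:|c_i|\le t\}\preccurlyeq n\alpha t+1$. For a deterministic $t$ in this range with $n\alpha t\to0$, the set is empty with high probability.*

*(c) If $n\alpha w\to\infty$, then $|I|=(2+o(1))n\alpha w$. Given a $\sigma$-field $\mathcal F$ that determines $S^\circ$, $I$ and the observations outside $I$, the observations in $I$ are i.i.d. Up to a tiny error in total variation, $\tilde x_i$ has density at most $2\phi$, and $(c_i,\tilde x_i)$ has density $(1+o(1))\phi(\tilde x)/(2w)$ on $\{|c|\le w/2\}$. Here $\phi$ is the $\mathcal N(0,I_d)$ density.*

*Proof.* **Construction.** Let $w_j=2^{J-j}w$ for $0\le j\le J$, where $J=O(L)$ is chosen so that $w_0/(L^K\sqrt{d/n})\in[1,2]$. Put $m_i(\beta)=|r_i(\beta)|-1-h/2$. Start from $b_0=0$, $S_{-1}=\emptyset$ and $I_{-1}=\{1,\dots,n\}$, and define
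$$I_j=\{i\in I_{j-1}:|m_i(b_j)|\le w_j\},\qquad S_j=S_{j-1}\cup\{i\in I_{j-1}:m_i(b_j)<-w_j\},\qquad b_{j+1}=\beta_{S_j}.$$
Let $\mathcal F_j$ be generated by $I_0,\dots,I_j$ and the observations outside $I_j$. Given $\mathcal F_j$, the observations in $I_j$ are i.i.d. from the original law conditioned to lie in the first $j+1$ bands. We take $S^\circ=S_J$, $I=I_J$ and $\mathcal F=\mathcal F_J$.

We show by induction, stopping at the first failure, that for all $i$,
$$\|b_{j+1}-b_j\|\le\frac{w_j}{L^3},\qquad \big|\tilde x_i^{\rm T}(b_{j+1}-b_j)-h1(i\in S_j\setminus S_{j-1})\big|\le\frac{w_j}L.\tag{S.5}$$
Every $S_j$ agrees with $S(0)$ outside $\{||\epsilon_i|-1|\le2w_0\}$, so $\|G_{S_j}-npI\|\preccurlyeq\sqrt{nd}$. Since $d/\sqrt n$ is negligible, every vector $v$ satisfies
$$\big|x_i^{\rm T}G_{S_j}^{-1}v-x_i^{\rm T}v/(np)\big|\le\|v\|/n.\tag{S.6}$$

The set $S_0$ is independent of the design. Thus $v=\sum_{S_0}x_l\epsilon_l$ satisfies $\|v\|+\max_i|x_i^{\rm T}v|\preccurlyeq\sqrt{nd}$, which proves (S.5) for $j=0$ when $K$ is large. If $\alpha<n^{-2}$, then $I_0$ is empty with high probability and the later steps are trivial. So assume $\alpha\ge n^{-2}$.

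**The conditional law.** Suppose (S.5) holds before step $j\ge1$. By its first inequality, the band at $b_{j-1}$ is contained in all earlier bands, apart from a set of tiny probability. The same is true of the band at $b_j$.

Call the *ideal law* the one under which $\tilde x\sim\mathcal N(0,I_d)$ and $m(b_{j-1})\sim\mathrm{Unif}[-w_{j-1},w_{j-1}]$ are independent. By Assumption 2, after discarding tiny mass, the conditional law of this pair for an observation in $I_{j-1}$ has a likelihood ratio to the ideal law that differs from one by $\preccurlyeq\sqrt{d/n}$.

Each such observation survives into $I_j$ with probability $1/2+O(n^{-1/4})$. Hence $|I_j|$ is stochastically between two binomial variables with $n$ trials and success probabilities $(2\pm o(1))\alpha w_j$. In particular, $k=|I_{j-1}|\preccurlyeq n\alpha w_j+1$.

**The inductive step.** We have $b_{j+1}-b_j=G_{S_j}^{-1}v$, where
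$$v=\sum_{l\in I_{j-1}}a_l\tilde x_l,\qquad a_l=\{1+h/2+m_l(b_j)\}\,1\{-3w_j\le m_l(b_j)<-w_j\}.$$
The lower cutoff is automatic by the induction hypothesis. Lemma S.1(a) gives $\|v\|\preccurlyeq\sqrt{kd}+k$, and the same bound holds when one term is omitted.

If $i\in I_{j-1}$, then $\tilde x_i$ is conditionally independent of the other terms. Their contribution to $\tilde x_i^{\rm T}v$ is therefore $\preccurlyeq\sqrt{kd}+k$. Its own term, divided by $np$, equals $h1(i\in S_j)$ up to an error $\preccurlyeq h/\sqrt d$.

If $i\notin I_{j-1}$, then $\tilde x_i$ is conditionally fixed, and $\tilde x_i^{\rm T}v$ differs from its conditional mean by $\preccurlyeq\sqrt{kd}$. To bound the mean, let $\delta=b_j-b_{j-1}$. Under the ideal law, $\mathbb E(a_l\mid\tilde x_l)=H(\tilde x_l^{\rm T}\delta)$ for a function $H$ with Lipschitz constant $O(1/w_j)$. Integration by parts gives $\mathbb E(a_l\tilde x_l)=\delta\,\mathbb EH'$. Returning to the true law changes this vector by $\preccurlyeq\sqrt{d/n}$. Since $|x_i^{\rm T}\delta|\le h+w_j$, the conditional mean is $\lesssim k(1+h/w_j)$.

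By (S.6), both left sides in (S.5) are therefore
$$\preccurlyeq\alpha w_j+\alpha h+\sqrt{\alpha hw_j}+h/\sqrt d\lesssim L^{-K/2}w_j.$$
The hidden power of $L$ does not depend on $K$, so a large $K$ closes the induction.

**Conclusion.** Sum (S.5) over the steps. An observation that leaves the undecided set at step $j$ has $|c_i-m_i(b_j)|\le2w_j/L$. This gives (a), and shows that $|c_i|\ge w_j/2$ outside $I_j$.

Part (b) follows from the binomial bounds on $|I_j|$ when $t\le w_0/4$. For larger $t$, it follows from binomial bounds on $\#\{i:||\epsilon_i|-1|\le2t\}$.

Finally, on $I$ we have $c_i=m_i(b_J)-\tilde x_i^{\rm T}(b_{J+1}-b_J)$. Apart from tiny probability, this shift is at most $w/L$. It therefore preserves the uniform density on $[-w/2,w/2]$, which gives (c). ∎

**Lemma S.4 (Few Changes).** *In the setting of Lemma S.3, write $D=S\triangle S^\circ$ and $k=|D|$. The following hold with high probability.*

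*(a) Suppose $S$ is nearly stationary or $D\subseteq I$. For every $B\supseteq D$ with $|B|\preccurlyeq d$,*
$$\sum_{i\in B}\{c_i(S)-c_i\}^2\preccurlyeq h^2|B|k/d.\tag{S.7}$$

*(b) Suppose $S$ is nearly stationary, with $c_i(S)\le w/4$ on $S$ and $c_i(S)\ge-w/4$ off $S$. Then $k\preccurlyeq n\alpha w+1$. If $n\alpha w$ is negligible, then $S=S^\circ$.*

*Proof.* (a) In either case, Lemmas S.2 and S.3 give $k\preccurlyeq d$, and $||r_i(b)|-1|\preccurlyeq h\sqrt d$ on $D$. Let $s_i=1(i\in S)-1(i\in S^\circ)$. The normal equations give
$$\beta_S-b=G_S^{-1}\sum_{i\in D}s_i|r_i(b)|\tilde x_i.$$
Moreover, $|c_i(S)-c_i|\le|\tilde x_i^{\rm T}(\beta_S-b)-hs_i|$. By Lemma S.1(a), the matrix $(\tilde x_i^{\rm T}G_S^{-1}\tilde x_l)_{i,l\in B}$ differs from $h$ times the identity by $\preccurlyeq h\sqrt{|B|/d}$ in operator norm. This proves (S.7).

(b) For $i\in D\setminus I$ we have $|c_i(S)-c_i|\ge|c_i|/2$. Apply (S.7) with $B=D$. At least half of $D$ then satisfies $|c_i|\preccurlyeq w+h\sqrt{k/d}$, so Lemma S.3(b) gives
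$$k\preccurlyeq n\alpha w+\sqrt{\nu k}+1.$$
Since $\nu\lesssim n\alpha w$, the first claim follows.

If $n\alpha w$ is negligible, then $k\preccurlyeq1$, and (S.7) gives $|c_i|\preccurlyeq w$ for every $i\in D$. By Lemma S.3(b), no such observation exists. ∎

## S.3 Proof of Theorem 1

The opening claims follow from Lemma S.2. The final equivalence follows from (a)–(c) by passing to subsequences.

**Part (a).** If $\lambda$ is negligible, Lemma S.4(b) with $w=2L^Kh$ gives $N=1$. Passing to subsequences, we may therefore assume that $\lambda$ exceeds a fixed negative power of $L$. Then $1/d$ is negligible. Choose $w=L^{K_1}h$, with $K_1>K$ large enough that $n\alpha w\to\infty$.

By Lemma S.4, the active set of every local minimizer has $k\preccurlyeq1$. So does every set with $D\subseteq I$. Taking $B=D\cup\{i\}$ in (S.7) gives, uniformly over both families,
$$\max_i|c_i(S)-c_i|\preccurlyeq h/\sqrt d.\tag{S.8}$$

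By Lemma S.3(c), the points $c_i/h$ converge on bounded intervals to a Poisson process of intensity $\lambda_0$. With high probability, none is close enough to $\pm1/2$ for the error in (S.8) to matter. By (S.4), the active sets of the local minimizers are then exactly
$$\{i:c_i<-h/2\}\cup T,\qquad T\subseteq B_0:=\{i:|c_i|<h/2\}.$$
Thus $N=2^{|B_0|}$, which proves (a).

**Part (b).** Take $w=2L^Kh$ and fix a small $\gamma>0$. For a local minimizer with active set $S$, call $i\in D\cup I$ *exceptional* if $|c_i(S)-c_i|>\gamma h$. We have $|D\cup I|\preccurlyeq\lambda$, so (S.7) bounds the number of exceptional observations by $\preccurlyeq\alpha\lambda$. There are only $2^{o(\lambda)}$ subsets of the sample of that size.

By (S.4), the status of every nonexceptional observation with $|c_i|>(1/2+\gamma)h$ is determined by the sign of $c_i$. Hence $\log_2N\le(1+2\gamma+o(1))\lambda$ with high probability.

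For the lower bound, let $B_1=\{i:|c_i|<(1/2-2\gamma)h\}$. Given $T\subseteq B_1$, put $\zeta_i=1-\gamma$ on $T$ and $\zeta_i=-(1-\gamma)$ elsewhere. By Lemma S.2(c), a global minimizer $S$ of $F_\zeta$ gives a local minimizer of $\mathcal L_n$. By Lemma S.2(b), every element of $T\triangle(S\cap B_1)$ is exceptional.

Each $S$ thus arises from at most $2^{o(\lambda)}$ sets $T$. Therefore $\log_2N\ge(1-4\gamma-o(1))\lambda$. Let $\gamma\to0$.

**Part (c).** The $2n$ hyperplanes $r_i(\beta)=\pm1$ form at most $(2n+1)^d$ open cells. Each contains at most one of the minimizers being counted, which gives the upper bound.

For the lower bound, we show that random perturbations of the caps lower the optimal value by more than a small family of local minima could explain. Let the $\zeta_i$ be independent and uniform on $\{\pm1/2\}$. Let $S_t$ minimize $F_{t\zeta}$, and define
$$\Phi=\min_SF_0(S)-\mathbb E_\zeta\min_SF_\zeta(S)=h\int_0^1\sum_i\mathbb E_\zeta\{\zeta_i1(i\in S_t)\}\,dt.\tag{S.9}$$
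For each $t$, ties between minimizers have probability $O(n^{-10})$ and can be ignored.

By Lemma S.2, every $S_t$ gives a local minimizer, and $|S_t\triangle S(\widehat\beta)|\preccurlyeq d$. The maximal inequality for $N$ Rademacher sums gives
$$\Phi\le h\,\mathbb E_\zeta\sum_i\zeta_i\{1(i\in S_1)-1(i\in S(\widehat\beta))\}\preccurlyeq h\sqrt{d\log N}.\tag{S.10}$$
It remains to prove that $\Phi\gtrsim h\lambda$ with high probability.

*Step 1: conditioning on rounded errors.* Let $w=L^{K_2}h$ for a large constant $K_2$. Give each observation its own independent, uniformly shifted grid of mesh $w$. If the cell of $\epsilon_i$ is contained in $\{e:||e|-1|\le n^{-1/10}\}$, record only that cell. Otherwise record $\epsilon_i$ itself.

Let $\epsilon'$ be a conditionally independent copy of $\epsilon$ given these records, and let $b$ be the capped least squares estimator for the data $(X,\epsilon')$. Let $\mathcal G$ be generated by the design, grids, records and $\epsilon'$. Given $\mathcal G$, the unrecorded errors are independent, with densities $(1+o(1))/w$ on their cells.

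Apply (S.3) to $x\{\psi(\epsilon-x^{\rm T}\beta)-\psi(\epsilon'-x^{\rm T}\beta)\}$, which has mean zero. It gives $\|U(b)\|\preccurlyeq\sqrt{wh}$. By Lemma S.1(c), $|S_t\triangle S(b)|\preccurlyeq n\sqrt{wh}$, with a hidden power of $L$ that does not depend on $K_2$. For large $K_2$, uniformly in $t$,
$$\mathbb E|S_t\triangle S(b)|=o(n\alpha w).\tag{S.11}$$

Let $Q$ be the set of $i$ for which $\epsilon_i'$ lies in the middle third of a recorded cell and $||\epsilon_i'-x_i^{\rm T}b|-1|\le w/6$. For fixed $b$ this event has probability $(1+o(1))\alpha w/9$. By (S.3), $|Q|\ge n\alpha w/10$ with high probability. For $i\in Q$, each of the events $i\in S(b)$ and $i\notin S(b)$ has conditional probability at least $1/7$.

*Step 2: the conditional mean.* Fix $t$, and put
$$\mathcal L^{(i)}(\beta)=\sum_{l\ne i}\min\{r_l(\beta)^2,1+ht\zeta_l\},\qquad V_i(e)=\min_\beta\{\mathcal L^{(i)}(\beta)+(e-x_i^{\rm T}\beta)^2\}-\min_\beta\mathcal L^{(i)}(\beta).$$
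The function $V_i$ does not depend on $(\epsilon_i,\zeta_i)$. Its square root is an infimum of 1-Lipschitz functions, and so is 1-Lipschitz. Observation $i$ belongs to $S_t$ exactly when $V_i(\epsilon_i)<1+ht\zeta_i$. Therefore
$$\mathbb E_{\zeta_i}\{\zeta_i1(i\in S_t)\}=\tfrac14\,1\{|V_i(\epsilon_i)-1|<ht/2\}\ge0.$$

Call $i\in Q$ *mobile* if $V_i$ takes, on its cell, both a value at most $1-ht/2$ and a value at least $1+ht/2$. For a mobile observation, the Lipschitz property shows that the last indicator equals one with conditional probability $\gtrsim ht/w$.

If $i\in Q$ is not mobile, then one of the two values of $\zeta_i$ fixes its status throughout the cell. It then belongs to $S_t\triangle S(b)$ with conditional probability at least $1/14$. By (S.11), the expected number of such observations is $o(n\alpha w)$. Integrating in (S.9) and using Markov's inequality, we obtain with high probability
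$$\mathbb E(\Phi\mid\mathcal G)\gtrsim h\cdot\frac hw\cdot n\alpha w=h\lambda.$$

*Step 3: concentration.* The derivative of an optimal value with respect to $\epsilon_i$ is almost everywhere $2r_i(\beta_S)1(i\in S)$, where $S$ is the optimal set. On the event of Lemma S.2 this gives $\|\nabla_\epsilon\Phi\|^2\preccurlyeq d+nh^2\lesssim d$. The squared gradient is always $O(n)$.

The Poincaré inequality on the product of the cells now gives $\mathbb E\operatorname{Var}(\Phi\mid\mathcal G)\preccurlyeq w^2d$. This is $o(h^2\lambda^2)$, because $1/d$ is negligible and $\alpha\ge L^{-K}$. Hence $\Phi\gtrsim h\lambda$ with high probability, and (S.10) yields $d\preccurlyeq\lambda^2/d\preccurlyeq\log N$. ∎

## S.4 Proof of Theorem 2

Each step lowers $\mathcal L_n$ by at least $\eta\|U(\beta^t)\|^2/2$, because it does so for the current quadratic majorant. Thus $\sum_t\|U(\beta^t)\|^2\lesssim1$, and the iterates stay in a fixed ball by (S.2).

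Since $U(\beta^t)\to0$, Lemma S.1 shows that the active sets eventually have full rank. Every limit point is therefore the fit of its own active set, and so is a strict local minimizer. The fixed-step iteration contracts near such a point and hence converges.

If $\lambda\to0$, Theorem 1 leaves only one possible limit point. This proves the claim in that case, including for a line search.

Now assume $\lambda\gtrsim1$, so that $1/d$ is negligible. Use Lemma S.3 with $w=2L^Kh$. Condition on $\beta^0$, and put $u=\beta^0/\|\beta^0\|$ and $\xi_i=\tilde x_i^{\rm T}u$. Apart from tiny probability, $\max_i|\xi_i|\le L$.

**Step 1: the path is nearly straight.** By Lemma S.1(b), one step multiplies $\beta^t$ by $1-\eta\Psi(\|\beta^t\|)$ and adds an error $\preccurlyeq n^{-1/3}$. The norm falls to $n^{-1/12}$ within $O(L)$ steps. Up to and including that time,
$$\big\|\beta^t-b-\|\beta^t\|u\big\|\preccurlyeq n^{-1/4}\|\beta^t\|.\tag{S.12}$$
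Restart the clock there, and let $\rho_0\asymp n^{-1/12}$ be the current norm. Write
$$\rho_t=\rho_0(1-\eta p)^t,\qquad \delta_t=\beta^t-b=\rho_tu+e_t,\qquad a_t=\rho_t+h.$$
With the negligible quantity $\kappa=\alpha^{2/5}+n^{-1/5}$, we claim that
$$\|e_t\|\le\kappa a_t\quad\text{for all }t.\tag{S.13}$$

Let $D_t=S(\beta^t)\triangle S^\circ$. Then
$$\delta_{t+1}=\delta_t-\frac\eta nG_{S^\circ}\delta_t+\frac\eta n\sum_{l\in D_t}\pm x_lr_l(\beta^t).\tag{S.14}$$
On $D_t$ we have $|c_l|\le|x_l^{\rm T}\delta_t|+2w$ and $|r_l(\beta^t)|\le1+|x_l^{\rm T}\delta_t|$.

Assume (S.13) at time $t$, and let $M$ be a large power of $L$. By Lemma S.1(a), the number of $l$ with $|x_l^{\rm T}e_t|>Ma_t$ is $\preccurlyeq d\kappa^2/M^2$. All other members of $D_t$ have $|c_l|\le3Ma_t$. Therefore
$$k_t:=|D_t|\preccurlyeq Mn\alpha a_t+d\kappa^2/M^2.\tag{S.15}$$
The last term in (S.14) has norm $\preccurlyeq\{\sqrt{k_t(d+k_t)}+(d+k_t)a_t\}/n$. It follows that
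$$\|e_{t+1}-(1-\eta p)e_t\|\preccurlyeq a_t\big(\sqrt{M\alpha}+\kappa/M+n^{-1/3}\big),$$
with a hidden power of $L$ that does not depend on $M$. Also
$$\sum_{s<t}(1-\eta p)^{t-1-s}a_s\lesssim t\rho_t+h\lesssim La_t.\tag{S.16}$$
Together with (S.12), this proves (S.13) by induction when $M$ is large.

**Step 2: the path has polynomial length.** After $O(L)$ further steps, $a_t\le2h$ and $k_t/d$ is negligible. From then on, an observation that changes status has absolute residual $1+o(1)$.

If the active set changes in one step, Lemma S.1(a) shows that the changing observations contribute a vector of norm at least $\sqrt d/(2n)$ to the score. Hence $\|U(\beta^t)\|+\|U(\beta^{t+1})\|\ge1/(2n)$ at that step. There are therefore $O(n^2)$ such steps. Between them the score decays geometrically, so the total length of the path is $O(n^2)$.

**Step 3: observations approached from outside stay outside.** For $i\in I$, run the same recursion with the $i$th summand omitted, and define $e_t^{(i)}$ from that run as in Step 1. Given $\mathcal F$ and the other observations, these vectors are fixed.

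Up to path length $n^3$, they have an $n^{-2}$-net of polynomial size. By Lemma S.3(c), apart from tiny probability,
$$|x_i^{\rm T}e_t^{(i)}|\le L\|e_t^{(i)}\|+o(h)\tag{S.17}$$
along that part of the run, for all $i\in I$.

Fix $\gamma>0$, and suppose that $\xi_i<-\gamma$ and $c_i>(-1/2+\gamma)h$. By (S.12) and $\|x_i\|\lesssim n^{1/6}$, observation $i$ is inactive before the clock is restarted. If the two runs agree up to a later time $t$, then (S.13) and (S.17) give
$$\sigma_ir_i(\beta^t)-1=c_i+h/2-\rho_t\xi_i+o(a_t)>0.$$
The observation then contributes nothing to the gradient, so the runs also agree at time $t+1$. By Step 2, this induction continues indefinitely. The limiting active set $S_\infty$ satisfies
$$i\notin S_\infty,\qquad c_i(S_\infty)=c_i+o(h).\tag{S.18}$$

**Step 4: diverging $\lambda$.** By Lemma S.3(c), with conditional probability at least $1-e^{-c\lambda}$, some $i\in I$ has $\xi_i<-1$ and $-0.4h<c_i<-0.1h$. For this observation, (S.18) contradicts the necessary condition for global optimality in Lemma S.2(b). Thus gradient descent fails.

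Every other exceptional event that depends on the start has tiny probability. If $\lambda/L\to\infty$, a union bound therefore covers polynomially many starts.

**Step 5: finite positive $\lambda_0$.** The set $B_0=\{i:|c_i|<h/2\}$ has asymptotically Poisson size. The marks $(c_i/h,\xi_i)$ of its elements are asymptotically independent with law $\mathrm{Unif}(-1/2,1/2)\otimes\mathcal N(0,1)$. Letting $\gamma\to0$ at the end, we may assume that they are at distance at least $\gamma$ from the boundaries used below.

Those with $\xi_i<0$ are excluded, by Step 3. Suppose $\xi_i>0$, and put $v_t=\tilde x_i^{\rm T}\delta_t$. By (S.12), $v_0=\rho_0(\xi_i+o(1))$.

Here $\alpha\asymp1/d$, so (S.15) gives $k_t\preccurlyeq n\alpha a_t+d^{1/5}$. Since $|x_i^{\rm T}x_l|\preccurlyeq\sqrt d$ for $l\ne i$, the other members of $D_t$ contribute to $v_{t+1}$ at most
$$\preccurlyeq\frac{\sqrt d}n\Big\{k_t+a_t\sqrt{k_t(d+k_t)}\Big\}\preccurlyeq a_t\big(d^{-3/10}+d/\sqrt n\big).$$
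Replacing $G_{S^\circ}/n$ by $p$ times the identity costs no more than this. While $i$ is active and $v_t=o(1)$, we therefore have
$$v_{t+1}=(1-\eta p)v_t+\eta ph(1+o(1)),$$
up to a negligible multiple of $a_t$.

By (S.16), if $i$ has been active at all times before $t$, then $v_t=\rho_t\xi_i+h+o(a_t)$. Consequently
$$|r_i(\beta^t)|-1=c_i-h/2-\rho_t\xi_i+o(a_t)<0,$$
and $i$ is active at time $t$ as well.

Gradient descent thus retains exactly those $i\in B_0$ with $\xi_i>0$. By (S.8) and Lemma S.2(b), the global minimizer retains exactly those with $c_i<0$. All local minimizers agree outside $B_0$. The success probability therefore tends to
$$\mathbb E\,2^{-\mathrm{Poisson}(\lambda_0)}=e^{-\lambda_0/2}.\qquad∎$$

## S.5 Proof of Theorem 3

Every set $S$ visited by the algorithm satisfies
$$2n\mathcal L_n(\beta_S)\le F(S)\le2n\mathcal L_n(\beta^0)\le(1-c)n$$
for some $c>0$. By (S.2), its fit lies in a fixed ball. Also $|S|\ge cn$.

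By (S.3), for every unit $v$ at most $cn/2$ observations satisfy $|v^{\rm T}x_i|\le c/4$. The smallest eigenvalue of $G_S$ is therefore $\gtrsim n$, and all the quantities $q_i$ in the proof of Lemma S.2(b) are $\preccurlyeq h$. The add and remove formulas there show that the output is nearly stationary.

Take $w=L^Kh(\alpha+d^{-1/2})$. By Lemma S.2(b) with $\zeta=0$, both the output and the optimal set satisfy the hypothesis of Lemma S.4(b). Moreover,
$$n\alpha w\preccurlyeq\nu+\sqrt\nu.$$
Both sets are thus within $\preccurlyeq1+\nu$ changes of $S^\circ$, and both equal $S^\circ$ when $\nu$ is negligible. Finally, at most $(n+1)^k$ sets lie within $k$ changes of the output, which gives the bound on the running time. ∎
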